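# Doubly Exponential Accuracy with Neural Networks: How Far the Equivalence of Gate Functions Extends

Claude

*Autonomous unpublished manuscript*

**Abstract**

DasGupta and Schnitger showed that the standard sigmoid $\sigma$, the reciprocal $1/x$, the exponential and the logarithm are interchangeable as gate functions. A circuit of size $s$ and depth $d$ over one of them can be reproduced over any other with error $2^{-s}$, in size $poly(s)$ and depth $O(d)$. We ask how much smaller the error can be made at the same cost. The answer is $2^{-s^{\Theta(d)}}$, and weights of magnitude $2^{poly(s)}$ still suffice.

The depth spent on accuracy is paid only once for the whole circuit: error $2^{-s^t}$ is reached in depth $O(d+t)$. As a consequence, $N$ bits of $\sigma$ or of $\exp$ cost size $N^{\Theta(1/d)}$ in rational or spline circuits of depth $d$, from constant depth up to depth $\log N/\log\log N$.

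These results rest on identities special to the four gate functions. At the new error level splines are strictly stronger than the sigmoid, and there is an analytic gate function that the sigmoid simulates for error $2^{-s}$ but not for error $2^{-s^d}$.

## 1 Introduction.

We work with the feedforward nets of (DasGupta and Schnitger, 1992). Let $\Gamma$ be a set of univariate real functions. A *$\Gamma$-circuit* is a directed acyclic graph whose sources carry the coordinates of an input $x\in[-1,1]^n$. Every other vertex $v$ forms a weighted sum $z_v(x)$ of the values of its predecessors, minus a threshold. The sink outputs this sum. Each remaining vertex is a *gate* and takes the value $\gamma_v(z_v(x))$, where $\gamma_v\in\Gamma$. Fan-in is unbounded, and weights and thresholds are exact real numbers.

*Size* counts the non-input vertices and *depth* is the length of a longest path. Both are understood as upper bounds. A circuit has *Lipschitz-bound* $L$ if its weights, its thresholds and all numbers $z_v(x)$, $\gamma_v(z_v(x))$, $\gamma_v'(z_v(x))$ are at most $L$ in absolute value. (The original definition bounds weights, thresholds and slopes. We also bound the values, in simulated and simulating circuits alike.) The gates of a *spline circuit* of size $s$ are continuous and consist of two polynomial pieces, of degree at most $s$ and with coefficients bounded by $2^s$.

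DasGupta and Schnitger compare gate functions with $\sigma(x)=1/(1+e^{-x})$ under two error models, $2^{-s}$ and $s^{-d}$. Their tight model does not reward depth. Yet a rational circuit of size $s$ and depth $d$ can have degree $s^{\Omega(d)}$, which leaves room for far more than $s$ correct bits. This suggests two questions.

- What is the smallest error for which their equivalence of gate functions remains true?
- Does extra accuracy cost extra depth in every layer of the simulated circuit, or only once?

**Definition 1.1** *Let $e(s,d)>0$ be defined for $2\le d\le s$.*

**(a)** *$\Gamma_1$ simulates $\Gamma_2$ with respect to $e$ if, for some constant $k$, every $\Gamma_2$-circuit of size $s$, depth $d$ and Lipschitz-bound $2^s$ is approximated uniformly, with error $e(s,d)$, by a $\Gamma_1$-circuit of size $s^k$, depth $kd$ and Lipschitz-bound $2^{s^k}$.*

**(b)** *Two classes are equivalent if each simulates the other.*

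DasGupta and Schnitger phrase simulation in terms of a target function that both circuits approximate. Definition 1.1 is the circuit-to-circuit form that their proofs for error $2^{-s}$ establish.

Our results are described in sections 1.1 to 1.3. Sections 2 to 4 develop the tools, sections 5 and 6 give the two directions of the simulation, and section 7 contains the lower bounds.

### 1.1 Error $e(s,d)=2^{-s^d}$.

**Theorem 1.1** *The gate functions $\sigma$, $1/x$, $\exp$ and $\ln$ are all equivalent with respect to $e$ if and only if there is a constant $c$ such that*
$$e(s,d)\ge 2^{-s^{cd}}\qquad\text{for all } 2\le d\le s.$$
*In particular, they are equivalent with respect to $2^{-s^d}$.*

The bound on the weights matters. The usual way to multiply with sigmoids is a difference quotient, whose weights grow like a power of the inverse error. Here the error is $2^{-s^d}$ and the weights stay below $2^{s^k}$, with $k$ independent of $d$.

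### 1.2 Depth and accuracy.

Call a gate function *elementary* if it is $\sigma$, $\exp$, $\ln$, a rational function, or a power $x^\alpha$ on $x>0$ with $0\ne\alpha<1$. The positive half of Theorem 1.1 is the case $t=O(d)$ of our main result.

**Theorem 1.2** *Let $\Gamma$ be a finite set of elementary gate functions and let $\gamma\in\{\sigma,1/x,\exp,\ln\}$. There is a constant $k$ with the following property for all $s\ge2$ and $d,t\ge1$.*

*Every $\Gamma$-circuit of size $s$, depth $d$ and Lipschitz-bound $2^s$ can be approximated with error $2^{-s^t}$ by a $\{\gamma\}$-circuit of depth $k(d+t)$, size $(st)^k$ and Lipschitz-bound $2^{(st)^k}$. The same holds with spline circuits in place of $\{\gamma\}$-circuits.*

**Corollary 1.1** *There is a constant $d_0$ such that, for $d_0\le d\le\log N/\log\log N$, the least size of a depth $d$ $\{1/x\}$-circuit or spline circuit approximating $\sigma$ over $[-1,1]$ with error $2^{-N}$ is $N^{\Theta(1/d)}$. The same holds for $\exp$.*

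Thus $N$ bits of the exponential can be obtained in constant depth with $N^{0.01}$ gates. With $poly(\log N)$ gates the optimal depth is $\Theta(\log N/\log\log N)$.

Doubly exponential convergence for a single function has a long history. Newton's iteration and Zolotarev's functions give it for roots and for $|x|$ (see Gawlik and Nakatsukasa, 2019). Boullé *et al.* (2020) use this to simulate ReLU nets by rational nets. Huang and Zhang (2026) obtain it for squaring with a specially constructed gate function.

For transcendental functions, the basic method is that of Brent (1976), which uses Landen transformations. It yields $N$ bits of $\exp$ in $O(\log^3N)$ arithmetic operations (Borwein and Borwein, 1988), and Ahrendt (1999) reduced the count to $O(\log^2N)$. Tang and Townsend (2026) replace each sigmoid-like gate of a net by a rational net of constant width and depth $O(\log^3N)$. Conversely, they approximate a fixed rational function by $O(N^2)$ smooth gates.

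These constructions for $\exp$ have bounded fan-in, and hence depth $\Omega(\log N)$. Inserting them gate by gate with $N=s^d$ gives depth $\Omega(d^2\log s)$. By Corollary 1.1, even the best replacement of each individual gate gives depth of order $d^2$. To our knowledge, neither the trade-off in Corollary 1.1 nor the additive bound in Theorem 1.2 was known. We do not improve the operation counts, and we make no attempt to optimize $k$.

The proof is built on *correctors*. A corrector is a constant-depth circuit that multiplies the number of correct bits by about $s$. For $\exp$ and $\ln$ it corrects all intermediate values of a chain of Landen transformations at once. This is possible because the addition theorem of elliptic functions makes the propagation of errors along the chain exactly linear. The correctors of different layers then run in an overlapping schedule.

Correcting all stages of a recurrence simultaneously is familiar from parallel-in-time integration (Lions *et al.*, 2001). Overlapping dependent operations in order of increasing precision is the idea behind on-line arithmetic (Trivedi and Ercegovac, 1977).

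### 1.3 Gate functions that are no longer simulated.

For error $2^{-s}$, Taylor expansion suffices to simulate a large variety of gate functions. The next result shows that Theorem 1.1 does not extend to all of them.

**Theorem 1.3** *Assume that $e(s,d)=2^{-s^d}$.*

**(a)** *Splines simulate $\sigma$, but $\sigma$ does not simulate splines.*

**(b)** *There is a real-analytic gate function that $\sigma$ simulates with respect to $2^{-s}$, but not with respect to $e$.*

## 2 Polynomials and coarse approximations.

In proving Theorem 1.2 we may increase $s$. So we assume in sections 2 to 6 that $s$ is large and that $t\le s$. We use three terms throughout.

- A number is *moderate* if its absolute value is at most $2^{s^{O(1)}}$.
- A circuit is *efficient* if its size is $s^{O(1)}$ and its Lipschitz-bound, over the inputs under consideration, is moderate.
- An approximation is *coarse* if its error is $1/B$ for a moderate $B$ of our choice.

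Subcircuits may have several outputs. We also allow vertices that pass on their weighted sum unchanged. These can be eliminated by composing affine maps, and in an efficient circuit the resulting weights are still moderate.

Computing powers through partial fractions, as in the next proof, goes back to (Kung, 1976).

**Proposition 2.1** *Let $B>0$ be moderate. A polynomial of degree $s^{O(1)}$ with moderate coefficients can be computed exactly over $[-B,B]$ by an efficient $\{1/x\}$-circuit of constant depth.*

**Proof.** Let $\Pi_i(z)=\prod_{j=1}^i(z+B+j)$. By partial fractions, $1/\Pi_i$ is a weighted sum of the gates $1/(z+B+j)$, with weights at most 1 in absolute value. A second layer of gates gives $\Pi_i$, which is moderate and at least 1. Newton's interpolation formula expresses the given polynomial in terms of $1,\Pi_1,\Pi_2,\dots$. The coefficients are divided differences at the points $-B-j$, and they are moderate. ♠

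Since $4ab=(a+b)^2-(a-b)^2$, $\{1/x\}$-circuits also multiply and divide exactly in constant depth.

We will twice need the following consequence of $2\coth2y=\coth y+\tanh y$. For $y>0$ and $2^ny\ge1$,
$$\coth y=1+\sum_{j<n}2^j(1-\tanh2^jy)+O\big(2^ne^{-2^ny}\big).\tag{1}$$
The exact remainder is $2^n(\coth2^ny-1)$. Note that $\tanh y=2\sigma(2y)-1$ costs one sigmoid gate.

The next proposition is a form of the theorem of DasGupta and Schnitger. We include a short proof.

**Proposition 2.2** *Let $\gamma$ stand for $\sigma$, $1/x$, $\exp$, $\ln$ or splines, and let $p=s^{O(1)}$.*

**(a)** *Efficient $\gamma$-circuits of constant depth coarsely approximate $1/x$ and $\ln$ over $[2^{-p},2^p]$, and $\exp$ over $[-2^p,p]$.*

**(b)** *If $\mathcal C$ is an efficient $\{1/x,\exp,\ln\}$-circuit of depth $d'$, then an efficient $\gamma$-circuit of depth $O(d')$ coarsely approximates all weighted sums of $\mathcal C$.*

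**Proof.** Suppose first that the gate functions occurring in $\mathcal C$ have approximations as in (a). Let $L$ be the Lipschitz-bound of $\mathcal C$. By continuity, the input of a $1/x$-gate has constant sign. Within distance $1/(2L)$ of the inputs it receives, each gate has slope at most $4L$. So if we replace the gates one by one, errors grow by a moderate factor in total. This gives (b).

We prove (a), with a sufficiently large parameter $q=s^{O(1)}$. Let $\gamma=1/x$, and let $E$ be the Taylor polynomial of $\exp$ of degree $6q$. Then $|1/E(y)-e^{-y}|=O(2^{-q})$ for $0\le y\le q$. By monotonicity the same holds for all $y\ge0$ (compare Cody *et al.*, 1969). Now use $e^z=e^pe^{-(p-z)}$. For the logarithm, use
$$\ln(z+2^{-q})=\ln(z+2^q)+\sum_{j=-q}^{q-1}\ln\Big(1-\frac{2^j}{z+2^{j+1}}\Big).$$
The first two logarithms are within $2^{p-q}$ of $\ln z$ and $q\ln2$. The fractions lie in $[0,1/2]$, so Taylor polynomials of degree $q$ handle the sum.

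For the other choices of $\gamma$ it now suffices, by the first paragraph, to approximate $1/x$. For $\ln$, take a difference quotient. For $\sigma$, combine (1) with $|h\coth(hz)-1/z|\le h$, where $h=2^{-q}$.

For $\exp$ and splines it then suffices to approximate $\tanh y$ for $y\ge0$. With $w=e^{-2y}\in(0,1]$,
$$1-\tanh y=w\sum_{i\ge0}\Big(\frac{1-w}2\Big)^i.$$
A truncation of this series is a polynomial in $w$, hence a weighted sum of $\exp$-gates. Splines obtain $w$ by applying a Taylor polynomial to $\min(y,q)$. ♠

**Proposition 2.3** *An efficient circuit of depth $d$ over a fixed finite set of elementary gate functions can be computed exactly by an efficient $\{1/x,\exp,\ln\}$-circuit of depth $O(d)$.*

**Proof.** Write a rational gate function as $P/Q$ with $AP+BQ=1$ for polynomials $A,B$. Then $1/Q=A\cdot(P/Q)+B$ is moderate on the inputs received, and Proposition 2.1 applies.

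For a power, the bound on the slope makes $1/z$ moderate, and $z^\alpha=\exp(\alpha\ln z)$.

For the sigmoid, put $w=(z+\sqrt{z^2+1})/2$. Then $0\le w-\max(z,0)\le1/2$ and
$$\sigma(z)=\frac{e^{z-w}}{e^{z-w}+e^{-w}}.$$
Both exponents are non-positive and the denominator is at least $e^{-1/2}$. ♠

**Remark 2.1** *In the same way, $\Gamma$ in Theorem 1.2 may contain the Gaussian, $z\sigma(z)$, and $\ln(1+e^z)=w+\ln(e^{z-w}+e^{-w})$.*

## 3 Correctors.

From now on $r=4s$, and $\|\cdot\|$ is the maximum norm.

**Definition 3.1** *Let $g$ be a gate function, $z_*$ a point of its domain, and $Y$ a real vector, called the state. A constant-depth circuit $R$ is a $(K,\eta)$-corrector for $g$ at $z_*$ with state $Y$ if the conditions*
$$|z-z_*|\le\varepsilon,\qquad\|y-Y\|\le\delta,\qquad\varepsilon\le\delta\le1/K$$
*imply*
$$\|R(z,y)-(g(z_*),Y)\|\le K\varepsilon+(K\delta)^r+\eta,$$
*and $R$ is efficient on these inputs. $R$ may also read numbers that have been computed beforehand.*

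The property is preserved when $K$ or $\eta$ is increased. The error in the argument enters only linearly, so a corrector can start work before its argument is known to full accuracy.

**Lemma 3.1** *Let $\mathcal C$ be an efficient circuit of depth $d'$, and let $K\ge2$ be at least the product of its size and its Lipschitz-bound. Put $\delta_0=(2K^2)^{-d'}$ and assume $\eta\le\delta_0^2$. Suppose that each gate $v$ has a circuit $R_v$ which, for every input $x$, is a $(K,\eta)$-corrector for $\gamma_v$ at $z_v(x)$ with some state $Y_v(x)$.*

*Then, for $1\le\tau\le s^{O(1)}$, weighted sums and copies of the $R_v$ form an efficient circuit of depth $O(d'+\tau)$ with the following property. Given $x$ and guesses $y_v^0$ with $\|y_v^0-Y_v(x)\|\le\delta_0$, it computes the output of $\mathcal C$ with error at most $\max(2^{-s^\tau},\sqrt\eta)$.*

**Proof.** In round $j=1,\dots,\tau$ we compute
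$$(g_v^j,y_v^j)=R_v(z_v^j,y_v^{j-1}).$$
Here $z_v^j$ is the weighted sum of $v$, with the value of each preceding gate $w$ replaced by $g_w^j$. Let the level of $v$ be the length $\ell$ of a longest path ending in $v$. The computation for $(v,j)$ depends only on computations with a smaller value of $\ell+j$. Hence the total depth is $O(d'+\tau)$.

Put $\delta_j=\max(\delta_{j-1}^s,\sqrt\eta)\le\delta_{j-1}$. We claim that at level $\ell$ the pair $(g_v^j,y_v^j)$ has error at most $(2K^2)^\ell\delta_j^2$. This is at most $\delta_j$, by the choice of $\delta_0$.

By induction, $y_v^{j-1}$ has error at most $\delta_{j-1}$, and $z_v^j$ has error at most
$$\varepsilon=K(2K^2)^{\ell-1}\delta_j^2\le\delta_j.$$
So Definition 3.1 applies. Since $K^2\delta_{j-1}\le1$, we have
$$(K\delta_{j-1})^{4s}+\eta\le\delta_{j-1}^{2s}+\eta\le2\delta_j^2.$$
The new error is therefore at most $K\varepsilon+2\delta_j^2\le(2K^2)^\ell\delta_j^2$, which proves the claim.

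The bound on $\varepsilon$ also applies to the sink. In round $\tau$ its weighted sum has error at most $\delta_\tau\le\max(2^{-s^\tau},\sqrt\eta)$. ♠

## 4 Correctors for the exponential and the logarithm.

The constants implied in the error estimates of this section are absolute.

We recall three facts on Jacobi's elliptic functions (Whittaker and Watson, 1927, chapter 22). Let $0\le\lambda\le1$ and $k=\sqrt{1-\lambda^2}$. Write $J(v;\lambda)=(S,C,D)$ for $(\mathrm{sn}\,v,\mathrm{cn}\,v,\mathrm{dn}\,v)$ with modulus $k$.

*Differential equations.* We have $S'=CD$, $C'=-SD$, $D'=-k^2SC$ and $J(0;\lambda)=(0,1,1)$. Thus $S^2+C^2=k^2S^2+D^2=1$. The function $S$ is odd, while $C$ and $D$ are even. Moreover $J(v;0)=(\tanh v,\operatorname{sech}v,\operatorname{sech}v)$.

*Addition theorem.* If $J(w;\lambda)=(\bar S,\bar C,\bar D)$, then
$$J(v+w;\lambda)=\frac{\big(S\bar C\bar D+\bar SCD,\ \ C\bar C-SD\bar S\bar D,\ \ D\bar D-k^2SC\bar S\bar C\big)}{1-k^2S^2\bar S^2}.\tag{2}$$

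*Landen's transformation.*
$$J\Big((1+\lambda)v;\frac{2\sqrt\lambda}{1+\lambda}\Big)=\frac{\big((1+\lambda)SC,\ \ 1-(1+\lambda)S^2,\ \ 1-(1-\lambda)S^2\big)}D.\tag{3}$$

Let $M\ge s$ be a moderate power of two and let $m=2\log_2M$. Define
$$\lambda_0=2^{-M},\quad\omega_0=1,\qquad\lambda_{n+1}=\frac{2\sqrt{\lambda_n}}{1+\lambda_n},\quad\omega_{n+1}=(1+\lambda_n)\omega_n.$$
Let $k_n$ be the modulus belonging to $\lambda_n$. Put
$$P_n(u)=(S_n,C_n,D_n)(u)=J(\omega_nu;\lambda_n),\qquad Z(u)=(P_0(u),\dots,P_m(u)).$$
Formula (3) maps $P_n(u)$ to $P_{n+1}(u)$. Since $1\le\omega_n\le M^2$, we have $\|Z'(u)\|\le M^2$.

The vector $Z(u)$ will be our state. Both $u$ and $e^u$ can be read off from it by rational operations. This is Legendre's classical formula for the elliptic integral of the second kind, applied near $k=1$. We derive it with the error bounds we need.

**Lemma 4.1** *There are constants $\kappa\ge1/(2M)$ and $c_1,\dots,c_m\in[0,1]$ such that, for $|u|\le1$,*
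$$u=\frac1\kappa\Big(S_0(u)-\sum_{n=1}^mc_nS_n(u)\Big)+O(M4^{-M}),\qquad e^u=\frac{1+S_0(u)}{C_0(u)}+O(4^{-M}).$$

**Proof.** The differential equations for $\lambda_0$ and for $\lambda=0$ differ by $O(\lambda_0^2)$. By Gronwall's inequality, $P_0(u)=J(u;0)+O(4^{-M})$. This gives the second formula. It also gives
$$\int_0^uD_0^2=\tanh u+O(4^{-M})=S_0(u)+O(4^{-M}).\tag{4}$$

Put $a_n=\omega_n/2^n\le1$, $b_n=\lambda_na_n$ and $c_n=k_na_n$. From (3) and $k_{n+1}=(1-\lambda_n)/(1+\lambda_n)$ we get
$$a_nD_n=a_{n+1}D_{n+1}+c_{n+1}C_{n+1}.$$
Square this identity, and use $c_j^2C_j^2=a_j^2D_j^2-b_j^2$ and $S_j'=2^ja_jC_jD_j$. The result is
$$2^na_n^2D_n^2=2^{n+1}a_{n+1}^2D_{n+1}^2-2^nb_{n+1}^2+c_{n+1}S_{n+1}'.$$
Summing over $n<m$ yields
$$D_0^2=\kappa+\sum_{n=1}^mc_nS_n'-2^mc_m^2S_m^2,\qquad\text{where }\ \kappa=2^ma_m^2-\sum_{n<m}2^nb_{n+1}^2.\tag{5}$$

We bound $c_m$. The numbers $\rho_n=1/\lambda_n\geq 1$ satisfy $\rho_{n+1}\le\sqrt{\rho_n}$ and $\rho_{n+1}-1\le(\rho_n-1)^2/8$. The first inequality gives $\rho_{m/2}\le2$. The second then gives $\rho_m-1\le8^{1-M}$. Hence $c_m^2\le1-\lambda_m^2=O(8^{-M})$.

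We bound $\kappa$. Averaging (5) over a long interval shows that $\kappa$ is at least the mean of the periodic function $D_0^2$. Write $(S_0,C_0)=(\sin\phi,\cos\phi)$, so that $\phi'=D_0$. The mean equals
$$\int_0^{\pi/2}D_0\,d\phi\ \Big/\int_0^{\pi/2}\frac{d\phi}{D_0}.$$
Since $D_0\ge\max(\lambda_0,\cos\phi)$, the numerator is at least 1 and the denominator is at most $\frac\pi2(1+\ln(1/\lambda_0))\le2M$. So $\kappa\ge1/(2M)$.

Now integrate (5) from $0$ to $u$, insert (4), and divide by $\kappa$. ♠

**Lemma 4.2** *There is an absolute constant $\beta$, and there are two $\{1/x\}$-circuits, such that for every $|u|\le M^{-\beta}$*

**(a)** *the first is an $(M^\beta,2^{-M})$-corrector for $\exp$ at $u$ with state $Z(u)$;*

**(b)** *the second is an $(M^\beta,2^{-M})$-corrector for $\ln$ at $e^u$ with state $Z(u)$.*

**Proof.** We first describe an ideal procedure. Besides arithmetic, it evaluates the *auxiliary functions*
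$$\sqrt{1+x},\qquad\ln(1+x),\qquad e^x,\qquad J(x;\lambda_n),\qquad\mathrm{sn}^{-1}(x;\lambda_n)=\int_0^x\frac{dy}{\sqrt{(1-y^2)(1-k_n^2y^2)}}.$$
Since $0\le k_n\le1$, these are analytic and uniformly bounded in a complex disc $|x|\le\varrho$ whose radius is an absolute constant.

Let $(\tilde S_n,\tilde C_n,\tilde D_n)$ be the guess for $P_n(u)$. It lies within $O(M^{2-\beta})$ of $(0,1,1)$. Define $u_n$ by $\omega_nu_n=\mathrm{sn}^{-1}(\tilde S_n;\lambda_n)$, so that $|u_n-u|=O(\delta)$. Each of the following steps is carried out for all $n$ in parallel.

1. Replace $\tilde C_n$ by $\tilde C_n\sqrt{(1-\tilde S_n^2)/\tilde C_n^2}$, and $\tilde D_n$ by $\tilde D_n\sqrt{(1-k_n^2\tilde S_n^2)/\tilde D_n^2}$. Both radicands are $1+O(\delta)$. The resulting triple is exactly $P_n(u_n)$.

2. For $n\ge1$, apply (3) to $P_{n-1}(u_{n-1})$ to get $P_n(u_{n-1})$. Combine this with $P_n(-u_n)$ by (2) to get $P_n(u_{n-1}-u_n)$. Apply $\mathrm{sn}^{-1}$ to the first coordinate and divide by $\omega_n$. The result is $u_{n-1}-u_n$.

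3. Add these differences to get $u_0-u_n$. Evaluate $J(\omega_n(u_0-u_n);\lambda_n)$ and combine it with $P_n(u_n)$ by (2). We now have exactly $Z(u_0)$.

4. Use Lemma 4.1 to compute $U=u_0+O(M4^{-M})$ and $E=e^{u_0}+O(4^{-M})$. In case (a), put $h=z-U$ and output the value $Ee^h$. In case (b), put $h=\ln(z/E)$ and output the value $U+h$. In both cases $h=u-u_0+O(\varepsilon+M4^{-M})$.

5. Evaluate $J(\omega_nh;\lambda_n)$ and combine it with $P_n(u_0)$ by (2). Output the state $Z(u_0+h)$.

All outputs of the ideal procedure have error $O(M^2\varepsilon+M^34^{-M})$. All variable denominators are close to 1. Every auxiliary function is evaluated at an argument of size $O(M^2\delta')$, where $\delta'=\delta+M4^{-M}$.

Now replace each auxiliary function by its Taylor polynomial of degree $r$. At the ideal arguments, this changes its value by at most $(O(M^2\delta'))^r$. On $|x|\le\varrho/2$ the Taylor polynomials have slope $O(1)$, uniformly in $r$.

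The procedure has a constant number of stages. Each stage amplifies errors by at most $M^{O(1)}$, as long as the triples stay near $(0,1,1)$ and the auxiliary arguments stay in $|x|\le\varrho/2$. By induction over the stages, all intermediate values therefore change by at most $(M^{O(1)}\delta')^r$. For large $\beta$ this keeps them in the stated ranges, which justifies the induction.

The total error is at most
$$M^{O(1)}\varepsilon+(M^{O(1)}\delta)^r+M^{O(1)}4^{-M},$$
where the exponents do not depend on $\beta$ or $r$. We choose $\beta$ above these exponents. The last term is at most $2^{-M}$ because $M$ is large. By Proposition 2.1, the procedure is an efficient $\{1/x\}$-circuit of constant depth. ♠

## 5 The reciprocal simulates the elementary gate functions.

The correctors of Lemma 4.2 work only near $u=0$. We first extend them to a single gate with a large domain.

**Lemma 5.1** *Let $p=s^{O(1)}$ and $s\le N\le s^{O(t)}$. Efficient $\{1/x\}$-circuits of depth $O(t)$ approximate $\exp$ over $[-2^p,p]$, and $\ln$ over $[2^{-p},2^p]$, with error $2^{-N}$.*

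**Proof.** Let $M$ be the least power of two above $8(N+3p)$. Apply Lemma 3.1 to a circuit with one gate. Use the correctors of Lemma 4.2, the constant guess $Z(0)$, and $\tau=\lceil\log_sM\rceil=O(t)$ rounds.

Here $\delta_0=(2M^{2\beta})^{-2}$. The guess is admissible for $|u|\le2\theta$, where $\theta=\delta_0/(2M^2)$. For these $u$ we obtain circuits of depth $O(t)$ computing $u\mapsto e^u$ and $e^u\mapsto u$ with error $2^{-M/2}$. Call the first one $F$.

*The exponential.* Let $y\ge0$ be moderate. Let $Q$ be the least power of $s$ above $4M/\theta$, so that $Q=M^{O(1)}$. We approximate $e^{-y}$ by $G^Q$, where
$$x=y/Q,\qquad\chi=\frac1{1+(x/2\theta)^{2Q}},\qquad G=\chi\,F(-\chi x).$$
We always have $\chi x\le2\theta$, so $F$ is used within its range. There are two cases.

- If $x\le\theta$, then $1-\chi\le4^{-Q}$. Hence $G=e^{-x}+O(2^{-M/2})$ and $G^Q=e^{-y}+O(Q2^{-M/2})$.
- If $x\ge\theta$, then $0\le G\le\max(1/2,e^{-\theta/2})+2^{-M/2}\le e^{-\theta/4}$, as one sees by distinguishing $\chi\le1/2$ from $\chi>1/2$. Hence $G^Q$ and $e^{-y}$ both lie in $[0,e^{-M}]$.

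In both cases the error is at most $2^{-M/4}$.

To compute $\chi$, start from $1/(1+(x/2\theta)^2)$ and apply the map $\xi\mapsto\xi^s/(\xi^s+(1-\xi)^s)$ a total of $\log_sQ=O(t)$ times. Its denominator is at least $2^{-s}$ on $[0,1]$. To compute $G^Q$, take $\log_sQ$ successive $s$-th powers, all of which lie in $[0,2]$. So the circuit is efficient and has depth $O(t)$. Finally, $e^z=e^pe^{-(p-z)}$ is obtained with error $e^p2^{-M/4}\le2^{-N}$.

*The logarithm.* By Proposition 2.2, compute $\ell$ with $|\ell-\ln z|\le\theta$. Multiply $z$ by the approximation of $e^{-\ell}$ just constructed. The product is $e^u$, where
$$u=\ln z-\ell+O\big((2e)^p2^{-M/4}\big)=\ln z-\ell+O(2^{-N-M/8}).$$
In particular $|u|\le2\theta$. Recover $u$ with the second local circuit and add $\ell$. ♠

**Theorem 5.1** *An efficient $\{1/x,\exp,\ln\}$-circuit $\mathcal C$ of depth $d'$ can be approximated with error $2^{-s^t}$ by an efficient $\{1/x\}$-circuit of depth $O(d'+t)$.*

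**Proof.** Choose $p=s^{O(1)}$ such that $2^p$ bounds the product of the size and the Lipschitz-bound of $\mathcal C$. Let $M$ be the least power of two above $s^{t+c}$, and put
$$K=2^{3p}M^\beta,\qquad\delta_0=(2K^2)^{-d'},\qquad\eta=2^{-M/2}.$$
We have $\log(1/\delta_0)\le c\cdot s^{O(1)}$, with an exponent independent of $c$. So a large constant $c$ ensures $\eta\le\delta_0^2$ and $\sqrt\eta\le2^{-s^t}$. The simulation has three phases.

*Phase 1.* By Proposition 2.2, compute numbers $\hat z_v$ with
$$|\hat z_v-z_v(x)|\le2^{-p-2}\delta_0/M^2$$
for all gates $v$. This takes depth $O(d')$.

*Phase 2.* For every $\exp$-gate and $\ln$-gate, compute $A_v$ with $|A_v-\gamma_v(\hat z_v)|\le2^{-M}$ by Lemma 5.1. These computations are independent of each other, so together they take depth $O(t)$.

*Phase 3.* We give each gate a corrector.

- A $1/x$-gate is its own corrector, with an empty state.
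- For an $\exp$-gate, the state is $Z(u_v)$ with $u_v=z_v(x)-\hat z_v$. We run the corrector of Lemma 4.2(a) on the argument $z-\hat z_v$ and multiply the value it returns by $A_v$.
- For a $\ln$-gate, the state is $Z(u_v)$ with $u_v=\ln(z_v(x)/\hat z_v)$. We run the corrector of Lemma 4.2(b) on the argument $z/\hat z_v$ and add $A_v$ to the value it returns.

In the last two cases $|u_v|\le\delta_0/M^2$. So Lemma 4.2 applies, and the constant guess $Z(0)$ has error at most $\delta_0$. Multiplication by $A_v$, or division by $\hat z_v$, magnifies errors by at most $2^{p+1}$. The error of $A_v$ contributes at most $2\cdot2^{-M}$. Thus all three circuits are $(K,\eta)$-correctors. Lemma 3.1 with $\tau=t$ completes the simulation in depth $O(d'+t)$. ♠

## 6 The sigmoid simulates the reciprocal.

**Theorem 6.1** *Let $\gamma$ stand for $\sigma$, $\exp$, $\ln$ or splines. An efficient $\{1/x\}$-circuit of depth $d'$ can be approximated with error $2^{-s^t}$ by an efficient $\gamma$-circuit of depth $O(d'+t)$.*

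**Proof.** Each gate input has constant sign. After rescaling weights, we may assume that all gate inputs lie in $I=[2^{-p},1/4]$, where $p=s^{O(1)}$. Put $\eta=2^{-2^{s^2}}$. We construct a $\gamma$-circuit which, for a moderate $K$, is a $(K,\eta)$-corrector for $1/x$ at every point of $I$. Its state at $z$ is
$$Y(z)=\begin{cases}1/z&\text{for splines and for }\ln,\\ \ln z&\text{for }\exp,\\ (\operatorname{artanh}z,\ \operatorname{artanh}(z/2))&\text{for }\sigma.\end{cases}$$
Proposition 2.2 supplies coarse guesses for all these states in depth $O(d')$. So the theorem will follow from Lemma 3.1.

Let $O^*(\cdot)$ hide moderate factors, and call a number *small* if it is $O^*(\delta)$. We may assume $\delta\ge\eta$, because $(K\eta)^r\le\eta$. The functions $Y$ and $1/x$ have moderate slope near $I$. Hence it suffices to solve the following task: given $z$ and a guess $y$ with $y-Y(z)$ small, compute $Y(z)$ and $1/z$ with error $O^*(\delta^r)$.

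For the rest of the proof, "compute" means to compute with this error by an efficient $\gamma$-circuit of constant depth. We take $K$ larger than all the hidden factors, and so large that small perturbations stay in the relevant domains.

*Arithmetic with small numbers.* Let $x$ be small, and let $f$ be a function that we can compute near $y$ and whose $r$-th derivative is moderate there. Taylor's formula gives
$$f(y+jx)=\sum_{i<r}j^i\,\frac{f^{(i)}(y)x^i}{i!}+O^*(\delta^r),\qquad j=0,\dots,r-1.$$
The integer matrix $(j^i)$ is invertible, and its inverse has moderate entries by Cramer's rule. So we can compute $f^{(i)}(y)x^i$ for every $i<r$. This has two consequences for $\gamma\in\{\sigma,\exp,\ln\}$.

**(A)** We can multiply a small number by $f'(y)$.

**(B)** We can compute $\ln(1+x)$ and $e^x-1$ for small $x$.

For (B) it suffices to compute the powers $x^i$ with $1\le i<r$. Thus for each $i$ we need a constant $y$ at which $1/f^{(i)}(y)$ is moderate. For $f=\exp$ take $y=0$, and for $f=\ln$ take $y=1$. For $f=\tanh$, the derivative $f^{(i)}$ is an integer polynomial of degree $i+1$ in $\tanh y$. It is non-zero at one of the points $\tanh y=j/(i+2)$, $0\le j\le i+1$, and there its absolute value is at least $(i+2)^{-i-1}$.

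**Case 1.** Splines. Use $1/z=y\sum_{i<r}(1-zy)^i+O^*(\delta^r)$.

**Case 2.** $\gamma=\ln$. The number $x=\ln z+\ln y$ is small, and $1/z=y-\ln'(z)\,(e^x-1)$. Apply (B) and then (A).

**Case 3.** $\gamma=\exp$. By (A), compute the small number $x=\exp'(-y)\,(z-e^y)$. Then $\ln z=y+\ln(1+x)$ is computed by (B), and $1/z=\exp(-\ln z)$.

**Case 4.** $\gamma=\sigma$. Take $n=s^{O(1)}$ terms in (1), enough to make the remainder at most $\eta^r$. This computes $\coth y$ for all moderate $y\ge2^{-p-2}$.

Call a quantity a *multiplier* if we can compute its product with any small number. Weighted sums of multipliers are multipliers, and so is the product of two moderate multipliers. We claim that $\tanh y$ and $\coth y$ are multipliers, given a moderate $y\ge1/4$.

By (A), $\tanh^2y=1-\tanh'y$ and $\coth^2y=1-\coth'y$ are multipliers. Next, squaring a relation $PQ=1+\mu(P-Q)$ gives
$$2\mu(1-\mu^2)(P-Q)=P^2Q^2-\mu^2(P^2+Q^2)+2\mu^2-1.$$
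Let $b=\operatorname{artanh}(1/2)$ and $Q=\tanh(y+b)$. By the addition formula for $\tanh$, the relation holds for $P=\tanh y$ with $\mu=2$, and for $P=\coth y$ with $\mu=1/2$. So both differences $P-Q$ are multipliers, and hence so is $\coth y-\tanh y$. Finally,
$$\coth y=\frac12\sum_{j<n}\big(\coth2^jy-\tanh2^jy\big)+\coth2^ny,$$
and the last term is $1+O(\eta^r)$. Therefore $\coth y$ is a multiplier, and so is $\tanh y$. This proves the claim.

Now let $(y_1,y_2)$ be the guess. Put $z_1=\tanh y_1$ and $z_2=2\tanh y_2$. Both numbers are available exactly, and they differ from $z$ by small amounts. The numbers $b\pm y_1$ and $b\pm y_2$ exceed $1/4$, and
$$\tanh(b\pm y_1)=2-\frac3{2\pm z_1},\qquad\coth(b\pm y_2)=\frac12+\frac3{2(1\pm z_2)}.$$
Hence $1/(2\pm z_1)$ and $1/(1\pm z_2)$ are multipliers. Using (B), we can compute
$$U_\pm=\ln\frac{1\pm z}{1\pm z_1}=\ln\Big(1\pm\frac{z-z_2}{1\pm z_2}\Big)-\ln\Big(1\pm\frac{z_1-z_2}{1\pm z_2}\Big),$$
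$$V_\pm=\ln\frac{2\pm z}{2\pm z_2}=\ln\Big(1\pm\frac{z-z_1}{2\pm z_1}\Big)-\ln\Big(1\pm\frac{z_2-z_1}{2\pm z_1}\Big).$$
The required outputs are
$$\operatorname{artanh}z=y_1+\frac{U_+-U_-}2,\qquad\operatorname{artanh}\frac z2=y_2+\frac{V_+-V_-}2,\qquad\frac1z=\coth(\operatorname{artanh}z).$$
♠

**Proof of Theorem 1.2.** Apply Proposition 2.3, then Theorem 5.1, and then Theorem 6.1 if $\gamma\ne1/x$. Use $t+1$ in place of $t$, so that the two errors add up to at most $2^{-s^t}$. ♠

## 7 Lower bounds.

The next lemma is a version of the standard degree argument.

**Lemma 7.1** *A $\{1/x\}$-circuit or spline circuit of size $s\ge2$ and depth $d$, with arbitrary weights, approximates $\sigma$ or $\exp$ over $[-1,1]$ with error at least $2^{-s^{O(d)}}$.*

**Proof.** Put $\Delta=s^d$. A $\{1/x\}$-circuit computes a rational function of degree at most $\Delta$. A spline circuit computes a piecewise polynomial of degree at most $\Delta$, and each level cuts each existing piece into at most $1+s\Delta$ pieces. In both cases the circuit computes a rational function $P/Q$ of degree at most $\Delta$ on an interval $I$ of length $s^{-O(d^2)}$.

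Let the error be $\varepsilon\le1/20$. Put $A=Q$ for the target $\exp$, and $A=Q-P$ for the target $\sigma$. In the second case $A/Q\ge1/5$. So in both cases $f=Ae^x-P$ satisfies $|f|\le20\varepsilon|A|$ on $I$.

Let $x_0$ maximize $|A|$ on $I$. Choose $h=\pm|I|/(4\Delta+2)$ such that $x_0+jh\in I$ for $0\le j\le2\Delta+1$. Let $T$ be the shift by $h$. Then $(T-1)^{\Delta+1}$ annihilates $P$, and $(T-e^h)^{\Delta+1}$ annihilates $Ae^x$. Expand
$$(e^h-1)^{2\Delta+1}=\big((T-1)-(T-e^h)\big)^{2\Delta+1}$$
by the binomial theorem. Let $W$ be the sum of the terms containing $(T-1)^{\Delta+1}$. All other terms contain $(T-e^h)^{\Delta+1}$. Therefore
$$(e^h-1)^{2\Delta+1}Ae^x=Wf.$$
As a polynomial in $T$, $W$ has coefficients whose absolute values sum to at most $6^{2\Delta+1}$. Evaluating at $x_0$ gives $20\varepsilon\ge e^{-1}(|h|/12)^{2\Delta+1}$. ♠

**Proof of Theorem 1.1.** If $e(s,d)\ge2^{-s^{cd}}$, apply Theorem 1.2 with $t=\lceil cd\rceil$. Conversely, suppose that $1/x$ simulates $\sigma$ with constant $k$. The circuit computing $\sigma(x)$ is admissible for all $2\le d\le s$. Lemma 7.1, for size $s^k$ and depth $kd$, gives $e(s,d)\ge2^{-s^{O(d)}}$. ♠

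**Proof of Corollary 1.1.** The lower bound is Lemma 7.1. For the upper bound, apply Theorem 1.2 to a circuit with one gate, taking $t=\lfloor d/k\rfloor-2$ and $s=\lceil N^{1/t}\rceil$. In the stated range $t=\Theta(d)$ and $s\ge\log N\ge t$. So the size is at most $s^{2k}=N^{O(1/d)}$. ♠

**Proof of Theorem 1.3.**

**(a)** Splines simulate $\sigma$ by Theorem 1.2. For the converse, consider a $\{\sigma\}$-circuit with one input, size $s'$ and Lipschitz-bound $2^{s'}$. By the chain rule, its second derivative is bounded by some $B=2^{O(s'^2)}$. If it approximates the spline $|x|$ with error $\varepsilon$, then second differences at $0$ give $2h-4\varepsilon\le Bh^2$. Taking $h=1/B$ yields $\varepsilon\ge1/(4B)$. For $s'=s^k$ this exceeds $2^{-s^d}$ when $d>2k$ and $s$ is large.

**(b)** We use a counting argument. Let $T_j$ be the Chebyshev polynomials, and let $\xi_1,\xi_2,\dots$ be independent and uniform in $[-1,1]$. Put
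$$\gamma(x)=\sum_{j\ge1}\xi_j2^{-j}\,T_j\Big(\frac{2x}{1+x^2}\Big).$$
This function is real-analytic and has bounded slope. Truncation after $q$ terms has error at most $2^{-q}$ on the real line. By Propositions 2.1 and 2.2 and gate-by-gate replacement, $\sigma$ simulates $\gamma$ with respect to $2^{-s}$.

The map $2x/(1+x^2)$ is a bijection of $[-1,1]$. If $\gamma$ is within $2^{1-N}$ of a fixed function on this interval, then the orthogonality of the $T_j$ confines each $\xi_j$ to an interval of length $O(2^{j-N})$. Considering $j\le N/2$, we see that this event has probability $2^{-\Omega(N^2)}$.

Let $s'=\lfloor N^{1/3}\rfloor$. The $\{\sigma\}$-circuits of size $s'$ with weights and thresholds bounded by $2^{s'}$ are described by $O(s'^2)$ parameters. Their output depends on these parameters with Lipschitz constant $2^{O(s'^2)}$. So the functions they compute have a $2^{-N}$-net with $2^{O(N^{5/3})}$ elements.

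By the Borel–Cantelli lemma, almost surely there are only finitely many $N$ for which such a circuit approximates $\gamma$ with error $2^{-N}$. Taking $N=s^d$ with $d=3k+1$ and $s$ large rules out a simulation with constant $k$. ♠

## 8 Conclusions and open problems.

The equivalence of the sigmoid, the reciprocal, the exponential and the logarithm holds down to the limit set by the degree of a rational circuit. It needs no larger weights than the equivalence for error $2^{-s}$, up to a polynomial in the exponent. The depth required for accuracy is added to the depth of the simulated circuit.

For error $2^{-s}$, the power of a gate function comes from its ability to approximate polynomials and the binary threshold. Our simulations for error $2^{-s^d}$ also need exact identities, namely addition and duplication formulas. Theorem 1.3(b) shows that analyticity cannot take their place.

We leave three questions.

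- Every rational function and every root is simulated by $\sigma$ with respect to $2^{-s^d}$. Which of them simulate $\sigma$ within the Lipschitz-bound of Definition 1.1? Irrational powers are a natural test case.
- Does $\sigma$ simulate the error function with respect to $2^{-s^d}$?
- Can $\{1/x\}$-circuits simulate spline circuits with additive depth? Our method needs a constant-depth corrector for $|x|$ at the knot, and we do not know of one.
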